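# Counting Spikes: A Short Proof that Spiking Neural Networks Solve ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrate-and-fire neurons follow a very simple rule, yet a network of them can solve an optimization problem. The main theorem of Chou, Chung and Lu [CCL17] says that the firing rate of a continuous *spiking neural network (SNN)* converges to a solution of $A\mathbf x=\mathbf b$ of least $\ell_1$ norm. Their argument, developed further in [CCL19], analyzes an idealized projected gradient process and then couples the network to it.

In this work, we prove the theorem by counting spikes. We write down one potential function that grows at rate at most $\mathbf{OPT}$, the optimal $\ell_1$ norm, and loses at least the size of a spike whenever a neuron fires. Hence the $\ell_1$ norm of the firing rate never exceeds $\mathbf{OPT}$, while its residual decays as $1/t$. The proof needs no ideal process, no coupling and no non-degeneracy assumption, and the parameters of the network depend only on $A$.

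## 1 Introduction

What a network of neurons computes is an old question, and the integrate-and-fire model is one of the few settings where it has an exact answer. Each neuron accumulates charge and fires when its potential reaches a threshold $\eta$. A spike then shifts the potentials of all the neurons. For a matrix $A$, a vector $\mathbf b$ and a spike strength $\alpha$, the potentials $\mathbf u(t)$ and the spike trains $\mathbf s(t)$ are related by

$$\frac{d\mathbf u(t)}{dt}=-\alpha A^\top A\,\mathbf s(t)+A^\top\mathbf b. \tag{1}$$

Chou, Chung and Lu [CCL17] found that the firing rate of this network minimizes $\|\mathbf x\|_1$ subject to $A\mathbf x=\mathbf b$. Feasibility is the easy half, since bounded potentials force the spikes to balance the input. The difficulty is optimality, which we split into two questions.

- What prevents the network from firing more spikes than necessary?
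- Why is the limit exactly optimal, although the spikes have a fixed positive size?

The first question is answered by a quadratic energy, which charging supplies and spikes consume. This gives optimality up to a factor close to $1$ in a few lines. For the second, we modify the energy so that it is flat in the normal direction near each face of the dual polytope. Every spike then pays its full price, and the factor disappears.

### 1.1 Related works

Barrett, Denève and Machens [BDM13] related firing rates to quadratic programs, in networks whose spikes reduce a quadratic loss. Hu, Genkin and Chklovskii [HGC12] proposed the dynamics (1) for sparse approximation. They gave a decreasing Lasso-type energy and an $O(1/t)$ bound on the residual, and supported $\ell_1$ optimality by experiments. See [TLD17, MKM20] for other links between spiking networks and convex programs.

The theorem we prove is Theorem 2.2 of [CCL17], and we take the dual vector, the walls and the conservation identity from that paper. It analyzes the ideal process and outlines the coupling. The only detailed proof we know is in its successor [CCL19], also presented in [Cho23]. That proof goes through the coupling, structural lemmas on the dual polytope, KKT conditions and perturbed programs. It assumes a general-position condition on $A$ called *niceness*, and its time bound is proportional to $1/\epsilon^2$. Remark 2 compares the statements.

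Several of our ingredients are classical. Lemma 1 is the inequality behind the relaxation method [Agm54, MS54]. Summing it, as in Section 3, parallels primal recovery in dual subgradient methods [NO09]. Lemma 3 is an elementary case of Hoffman's error bound [Hof52]. Our potential is modeled on constructions for reflected processes in polyhedra, which constrain a gradient near each face and use one scale for each dimension [DI91, Kre99, ZL22]. We use no theorem from these works. The only outside facts we need are linear programming duality and elementary convex geometry.

### 1.2 Paper structure

Section 2 gives the model and the theorem. Section 3 proves approximate optimality with the quadratic energy, and Section 4 proves exact optimality. Section 5 locates the dual vector. The appendices contain the proof of one routine lemma and an example.

## 2 Preliminaries

Throughout, $A$ is an $m\times n$ real matrix and $\mathbf b$ is a nonzero vector in its range. (If $\mathbf b=\mathbf 0$, no neuron ever fires.) We write $A_i$ for the $i$-th column, $A_{-i}=-A_i$, and $[\pm n]=\{\pm1,\dots,\pm n\}$. The norm $\|\cdot\|$ is Euclidean. The largest and the smallest nonzero eigenvalues of $A^\top A$ are $\lambda_{\max}$ and $\lambda_{\min}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

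### 2.1 The SNN model

A spike can push other neurons over the threshold, so several spikes may occur at one instant. We make (1) precise in a way that allows every convention for ordering them.

**Definition 1 (continuous simple SNN)** *Let $\alpha,\eta>0$. Starting from $\mathbf u=\mathbf 0$, the network makes two kinds of moves.*

- ***Firing.** In a* round*, which takes no time, a nonempty set of neurons with $|\mathbf u_i|\ge\eta$ fires. Put $\mathbf s_i=\operatorname{sign}(\mathbf u_i)$ for these neurons and $\mathbf s_i=0$ for the others. Then $\mathbf u$ becomes $\mathbf u-\alpha A^\top A\mathbf s$.*
- ***Charging.** Between rounds, $d\mathbf u/dt=A^\top\mathbf b$. Time advances only while $\|\mathbf u\|_\infty\le\eta$.*

*Let $\mathbf S(t)$ be the sum of the vectors $\mathbf s$ over all rounds in $[0,t]$, and let $N(t)$ be the total number of spikes in these rounds. The* firing rate *is $\hat{\mathbf x}(t)=\alpha\mathbf S(t)/t$.*

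Whenever charging cannot continue, a round is available. Our results hold however the rounds are chosen. A value at time $t$ always means the value after all rounds at that time.

### 2.2 The computational problem and its dual

**Problem 1 ($\ell_1$ minimization)** *Minimize $\|\mathbf x\|_1$ subject to $A\mathbf x=\mathbf b$. Denote the optimal value by $\mathbf{OPT}$.*

The dual program maximizes $\mathbf b^\top\mathbf p$ over

$$P=\{\mathbf p\in\operatorname{range}(A):\|A^\top\mathbf p\|_\infty\le1\}.$$

Its value is $\mathbf{OPT}$, and we denote its set of optimal solutions by $V^*$. For $\mathbf p\in P$ we have $\lambda_{\min}\|\mathbf p\|^2\le\|A^\top\mathbf p\|^2\le n$. So $P$ is a polytope, and

$$\mathbf b^\top\mathbf p\le\mathbf{OPT}\quad\text{and}\quad\|\mathbf p\|\le R:=\sqrt{n/\lambda_{\min}}\qquad\text{for all }\mathbf p\in P. \tag{2}$$

For $i\in[\pm n]$, define the *slack* $\sigma_i(\mathbf p)=1-A_i^\top\mathbf p$ and the *wall* $W_i=\{\mathbf p:\sigma_i(\mathbf p)=0\}$. Each $\sigma_i$ is $\sqrt{\lambda_{\max}}$-Lipschitz. Let $\gamma\in(0,2]$ be the smallest positive value that any slack takes at a vertex of $P$. Let $g$ be the smallest positive value of $\mathbf{OPT}-\mathbf b^\top\mathbf q$ at a vertex $\mathbf q$ of $P$. Both are minima of finitely many positive numbers, so they impose no condition on the input.

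The *dual vector* of the network is

$$\mathbf v(t)=t\,\mathbf b-\alpha A\mathbf S(t)=t\,\big(\mathbf b-A\hat{\mathbf x}(t)\big). \tag{3}$$

It lies in the range of $A$ and satisfies $\mathbf u=A^\top\mathbf v$. Thus $\mathbf v/\eta\in P$ throughout every charging interval, endpoints included. We write $\bar{\mathbf v}(t)=\frac1t\int_0^t\mathbf v(\tau)\,d\tau$ for its time average.

### 2.3 Our results

In [CCL17] the main theorem is stated informally. Its content is the following.

**Theorem 2.1 (informal; Theorem 2.2 of [CCL17])** *For suitable parameters, the continuous SNN acts as a primal-dual method for Problem 1 and reaches accuracy $\epsilon$ in time $O\big((\sqrt{\kappa\lambda_{\max}n}+\mathbf{OPT})/\epsilon\big)$.*

We prove it with explicit parameters and error bounds. Put

$$\theta=\frac{\alpha\lambda_{\max}}{2\eta},\qquad K=2+\frac{4R\sqrt{\lambda_{\max}}}{\gamma}.$$

**Theorem 2.2** *Suppose that $2\theta\le K^{-(m+1)}$. Then the network is defined for all time, and the following hold for every $t>0$.*

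1. *(Feasibility.) $\|A\hat{\mathbf x}(t)-\mathbf b\|\le\eta R/t$.*
2. *(Optimality.) $\mathbf{OPT}-\eta R^2/t\le\|\hat{\mathbf x}(t)\|_1\le\mathbf{OPT}$.*
3. *(Dual certificate.) The point $\bar{\mathbf v}(t)/\eta$ is dual feasible and has value at least $(1-\theta)\|\hat{\mathbf x}(t)\|_1$.*
4. *(Dual search.) The point $\mathbf v(t)/\eta$ is dual feasible, and its distance from $V^*$ is at most $2\theta R+\frac{2R}{g}\big(\theta\,\mathbf{OPT}+\eta R^2/t\big)$.*

**Corollary 2.2.1** *Take $\eta=\lambda_{\max}/\max\{1,R\}$ and any $0<\alpha\le\eta K^{-(m+1)}/\lambda_{\max}$. For every $\epsilon>0$ and every $t\ge\sqrt{\kappa\lambda_{\max}n}/\epsilon$,*

$$\|A\hat{\mathbf x}(t)-\mathbf b\|\le\epsilon\qquad\text{and}\qquad\mathbf{OPT}-\epsilon\le\|\hat{\mathbf x}(t)\|_1\le\mathbf{OPT}.$$

*Moreover, $\hat{\mathbf x}(t)$ converges to the set of optimal solutions of Problem 1.*

**Proof:** Both $\eta R$ and $\eta R^2$ are at most $\lambda_{\max}R=\sqrt{\kappa\lambda_{\max}n}$. The firing rate is bounded, and by parts 1 and 2 each of its limit points is optimal. ■

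This is the time bound of Theorem 2.1, without the $\mathbf{OPT}$ term and with parameters independent of $\mathbf b$ and $\epsilon$. Parts 3 and 4 give the primal-dual assertion. In part 4 only a neighborhood of $V^*$ can be promised, since $\mathbf v$ keeps jumping forever.

**Remark 1** The process $t\mapsto\mathbf v(\eta t)/\eta$ is the dual vector of a network with threshold $1$, strength $\alpha/\eta$, the same $\theta$, and firing rate $\hat{\mathbf x}(\eta t)$. So for fixed $\theta$ the threshold only sets the unit of time, and **from Section 3 on we take $\eta=1$.**

**Remark 2** The later theorem of [CCL19] takes $\eta=1$ and asks for $\|A\hat{\mathbf x}-\mathbf b\|\le\epsilon\|\mathbf b\|$ and $\|\hat{\mathbf x}\|_1\le(1+\epsilon)\mathbf{OPT}$. Theorem 2.2 gives this for every $A$ once $t\ge R/(\epsilon\|\mathbf b\|)$. The ranges of $\alpha$ differ. The bound on $\alpha$ stated there is polynomial in the niceness parameter divided by $n\lambda_{\max}$, while ours is exponentially small in $m$, and we do not claim exact convergence in their range. This does not affect Theorem 2.1, which leaves the parameters free. If $\epsilon\le1$ is known in advance, then $\alpha=\epsilon/\lambda_{\max}$ suffices for the two inequalities above, and Section 3 alone is the proof.

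## 3 Warm-up: Optimality up to a factor $1-\theta$

This section proves parts 1 and 3 of Theorem 2.2 and the lower bound in part 2, under a much weaker hypothesis.

**Theorem 3.1** *If $\theta<1$, then finitely many spikes occur in every bounded time interval. For every $t>0$ we have $\mathbf v(t),\bar{\mathbf v}(t)\in P$, $\ \|A\hat{\mathbf x}(t)-\mathbf b\|\le R/t$, and*

$$\mathbf{OPT}-\frac{R^2}{t}\le\|\hat{\mathbf x}(t)\|_1\le\frac{\mathbf b^\top\bar{\mathbf v}(t)}{1-\theta}\le\frac{\mathbf{OPT}}{1-\theta}.$$

The idea is to track the energy $\frac12\|\mathbf v\|^2$. Duality limits what charging can add, and the next lemma shows what a round removes.

**Lemma 1** *Suppose a round takes $\mathbf v$ to $\mathbf v'=\mathbf v-\alpha A\mathbf s$. For every $c\ge0$ and $\mathbf w\in cP$,*

$$\|\mathbf v'-\mathbf w\|^2\le\|\mathbf v-\mathbf w\|^2-2\alpha(1-\theta-c)\|\mathbf s\|_1.$$

*In particular, if $\theta<1$, a round never increases the distance to a point of $(1-\theta)P$.*

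**Proof:** The firing rule gives $(A\mathbf s)^\top\mathbf v\ge\|\mathbf s\|_1$, and $\mathbf w\in cP$ gives $(A\mathbf s)^\top\mathbf w\le c\|\mathbf s\|_1$. Since $\mathbf s\in\{0,\pm1\}^n$, we also have $\|\alpha A\mathbf s\|^2\le\alpha^2\lambda_{\max}\|\mathbf s\|_1=2\alpha\theta\|\mathbf s\|_1$. Now expand the square. ■

**Proof of Theorem 3.1:** During charging, $\frac12\|\mathbf v\|^2$ has derivative $\mathbf b^\top\mathbf v\le\mathbf{OPT}$. By Lemma 1 with $c=0$, it drops by at least $\alpha(1-\theta)$ per spike. It starts at $0$ and is never negative. So if $N$ spikes have been fired at any stage up to time $t$, then

$$\alpha(1-\theta)N\le\int_0^t\mathbf b^\top\mathbf v(\tau)\,d\tau\le t\cdot\mathbf{OPT}. \tag{4}$$

Hence rounds cannot accumulate, and charging always resumes. This gives $\mathbf v(t)\in P$ for all $t$, and $\bar{\mathbf v}(t)\in P$ by convexity.

The upper bounds on $\|\hat{\mathbf x}(t)\|_1$ follow from (4) and $\|\hat{\mathbf x}(t)\|_1\le\alpha N(t)/t$. By (2) and (3), the residual is $\|\mathbf v(t)\|/t\le R/t$. Finally, for $\mathbf v^*\in V^*$,

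$$\|\hat{\mathbf x}(t)\|_1\ge(\mathbf v^*)^\top A\hat{\mathbf x}(t)=\mathbf{OPT}-\frac{(\mathbf v^*)^\top\mathbf v(t)}{t}\ge\mathbf{OPT}-\frac{R^2}{t}.\qquad■$$

## 4 Exact optimality and the faces of the dual polytope

We now remove the factor $1-\theta$. Since $\|\hat{\mathbf x}(t)\|_1\le\alpha N(t)/t$, the following theorem completes part 2 of Theorem 2.2.

**Theorem 4.1 (spike count)** *If $2\theta\le K^{-(m+1)}$, then $\alpha N(t)\le t\cdot\mathbf{OPT}$ for all $t\ge0$.*

Intuitively, the loss in Section 3 arises because the gradient of the energy is $\mathbf v$ itself, which leaves the wall during a spike. We want a potential whose gradient stays in $P$ and lies *exactly* on every wall close to $\mathbf v$.

### 4.1 Two facts about walls

For $i\in[\pm n]$, say that *wall $i$ fires* when neuron $|i|$ fires with the sign of $i$. This requires $\sigma_i(\mathbf v)\le0$, and it adds $-\alpha A_i$ to $\mathbf v$. The first fact is that even a long cascade of rounds ends near every wall that fired.

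**Lemma 2** *If wall $i$ fires at time $t$, then $\sigma_i(\mathbf v(t))\le2\theta R\sqrt{\lambda_{\max}}$.*

**Proof:** Let $\mathbf v^-\in P$ be the state before the first round at time $t$. It lies in the ball of radius $\theta R$ around $(1-\theta)\mathbf v^-$. By Lemma 1, so do all later states at time $t$. Hence this ball contains both $\mathbf v(t)$ and a state with $\sigma_i\le0$. ■

The second fact is that a point of small slack can be moved onto the wall without leaving its face.

**Lemma 3** *Let $F$ be a face of $P$, and let $\ell$ be an affine function whose value at each vertex of $F$ is either $0$ or at least $\delta>0$. If $\mathbf p\in F$ and $\ell(\mathbf p)<\delta$, then some $\mathbf p'\in F$ has $\ell(\mathbf p')=0$ and $\|\mathbf p-\mathbf p'\|\le2R\,\ell(\mathbf p)/\delta$.*

**Proof:** Write $\mathbf p$ as an average of vertices and discard those with $\ell>0$. Appendix A has the computation. ■

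### 4.2 The potential

Below, $F$ ranges over the nonempty faces of $P$, including $P$ itself.

**Definition 2 (potential and anchor)** *Give each face the radius $r_F=R\,K^{-1-\dim F}$, and define*

$$\Phi(\mathbf v)=\max_{F,\ \mathbf p\in F}\Big(\mathbf p^\top\mathbf v-\tfrac12\|\mathbf p\|^2+\tfrac12r_F^2\Big). \tag{5}$$

*The maximum is attained by compactness. If $(F,\mathbf p)$ attains it, we call $\mathbf p$ an* anchor *of $\mathbf v$.*

Completing the square shows that the maximizing pairs are those with the largest *score* $r_F^2-\|\mathbf v-\mathbf p\|^2$. So an anchor is a point near $\mathbf v$, chosen with a preference for faces of low dimension. Using the same pair at another point $\mathbf w$ gives

$$\Phi(\mathbf v)-\Phi(\mathbf w)\le\mathbf p^\top(\mathbf v-\mathbf w)\qquad\text{for every anchor }\mathbf p\text{ of }\mathbf v. \tag{6}$$

**Lemma 4** *Let $\mathbf v\in P$, and let $\mathbf p$ be an anchor of $\mathbf v$.*

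1. *If $\sigma_i(\mathbf v)\le K^{-(m+1)}R\sqrt{\lambda_{\max}}$, then $\mathbf p\in W_i$.*
2. *$\Phi(\mathbf v)\ge\Phi(\mathbf 0)$.*

**Proof:** By the choice of $K$, every face satisfies

$$R\,K^{-(m+1)}\le r_F\le\frac RK<\frac{\gamma}{4\sqrt{\lambda_{\max}}}. \tag{7}$$

For the first part, let $(F,\mathbf p)$ have the largest score and put $r=r_F$. The pair $(P,\mathbf v)$ has positive score, so $\|\mathbf v-\mathbf p\|\le r$. By (7),

$$\sigma_i(\mathbf p)\le\sigma_i(\mathbf v)+r\sqrt{\lambda_{\max}}\le2r\sqrt{\lambda_{\max}}<\gamma.$$

Lemma 3, with $\ell=\sigma_i$ and $\delta=\gamma$, gives a point $\mathbf p'$ in the face $F'=F\cap W_i$ with

$$\|\mathbf p-\mathbf p'\|\le\frac{4R\sqrt{\lambda_{\max}}}{\gamma}\,r=(K-2)r.$$

Thus $\|\mathbf v-\mathbf p'\|\le(K-1)r$. Suppose that $\mathbf p\notin W_i$. Then $F'$ is a proper face of $F$, so $r_{F'}\ge Kr$. The score of $(F',\mathbf p')$ is therefore at least $K^2r^2-(K-1)^2r^2>r^2$. This exceeds the score of $(F,\mathbf p)$, a contradiction.

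For the second part, a point of a proper face $F$ lies on a wall. Its norm is then at least $1/\sqrt{\lambda_{\max}}$, which exceeds $r_F$ by (7) and $\gamma\le2$. So at the origin all proper faces have negative score, and $\mathbf 0$ is its own anchor. Now (6) gives $\Phi(\mathbf 0)-\Phi(\mathbf v)\le0$. ■

### 4.3 Counting the spikes

**Proof of Theorem 4.1:** We apply (6) to each charging interval and each firing time, taking $\mathbf p$ to be an anchor of the state reached at its end.

Charging for a time $h$ adds $h\mathbf b$ to $\mathbf v$. Since $\mathbf p\in P$, the change in $\Phi$ is at most $h\,\mathbf p^\top\mathbf b\le h\cdot\mathbf{OPT}$.

At a firing time, let $i_1,\dots,i_k$ be the walls that fire, listed with multiplicity. By Lemma 2 and the first part of Lemma 4, the anchor $\mathbf p$ lies on all of them. So the change in $\Phi$ is at most $-\alpha\sum_j\mathbf p^\top A_{i_j}=-\alpha k$.

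Summing over $[0,t]$ and using the second part of Lemma 4, we obtain

$$0\le\Phi(\mathbf v(t))-\Phi(\mathbf 0)\le t\cdot\mathbf{OPT}-\alpha N(t).\qquad■$$

## 5 The dual vector near the optimum

The convergence of the firing rate is now proved, and it did not require knowing where the dual vector goes. It remains to prove part 4 of Theorem 2.2.

**Theorem 5.1** *Let $\theta<1$ and $t>0$, and put $\beta=\theta\,\mathbf{OPT}+R^2/t$. Then $\operatorname{dist}(\mathbf v(t),V^*)\le2\theta R+2R\beta/g$.*

**Proof:** Let $\rho(\mathbf v)$ be the distance from $\mathbf v$ to the convex set $(1-\theta)V^*$. It differs from $\operatorname{dist}(\mathbf v,V^*)$ by at most $\theta R$. So it suffices to show that $\rho(\mathbf v(t))\le D:=\theta R+2R\beta/g$.

If $\mathbf v\in P$ and $\mathbf b^\top\mathbf v\ge\mathbf{OPT}-\beta$, then $\operatorname{dist}(\mathbf v,V^*)\le2R\beta/g$, and hence $\rho(\mathbf v)\le D$. For $\beta<g$ this is Lemma 3 with $F=P$, $\ell(\mathbf p)=\mathbf{OPT}-\mathbf b^\top\mathbf p$ and $\delta=g$. For $\beta\ge g$ it follows from (2).

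Consequently, while the network charges with $\rho(\mathbf v)>D$,

$$\frac{d}{d\tau}\rho(\mathbf v)^2=2\,\mathbf b^\top(\mathbf v-\mathbf w)=2\big(\mathbf b^\top\mathbf v-(1-\theta)\mathbf{OPT}\big)<-\frac{2R^2}{t},$$

where $\mathbf w$ is the point of $(1-\theta)V^*$ nearest to $\mathbf v$. By Lemma 1, rounds never increase $\rho$. Thus $\max\{\rho^2-D^2,0\}$ is at most $R^2$ initially, never increases, and falls at rate at least $2R^2/t$ while it is positive. It is therefore zero at time $t$. ■

Theorems 3.1, 4.1 and 5.1, rescaled as in Remark 1, together prove Theorem 2.2.

## A Proof of Lemma 3

Write $\mathbf p$ as a convex combination of vertices of $F$, and let $\mu$ be the total weight of those with $\ell>0$. Then $\mu\delta\le\ell(\mathbf p)<\delta$, so $\mu<1$. Grouping the two kinds of vertices gives $\mathbf p=(1-\mu)\mathbf p'+\mu\mathbf p''$ with $\mathbf p',\mathbf p''\in F$ and $\ell(\mathbf p')=0$. By (2),

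$$\|\mathbf p-\mathbf p'\|=\mu\|\mathbf p''-\mathbf p'\|\le2R\,\ell(\mathbf p)/\delta.\qquad■$$

## B Why the spike strength must depend on the polytope

This example is not used in the proof. It shows that bounds on the size and the eigenvalues of $A$ cannot replace a quantity such as $\gamma$ in Theorem 4.1.

Let $\eta=1$ and $\alpha=1/(L+\frac12)$ for any integer $L\ge1$. Take

$$A=\begin{pmatrix}1&0&c\\0&1&c\end{pmatrix},\qquad c=\frac1{2-\alpha/8},\qquad\mathbf b=\begin{pmatrix}2\\1\end{pmatrix},$$

so that $1=\lambda_{\min}\le\lambda_{\max}<2$. Until neuron 3 fires, the state is $\mathbf v=(2t-\alpha k,\ t-\alpha j)\in[0,1]^2$ for some integers $k$ and $j$. Then

$$2(\sigma_1+\sigma_2)\ge|2\sigma_2-\sigma_1|=|1+\alpha(2j-k)|\ge\alpha/2.$$

Hence $\mathbf v_1+\mathbf v_2\le2-\alpha/4<1/c$, and neuron 3 never fires. The firing rate tends to $(2,1,0)$, whose $\ell_1$ norm is $3$. However, $(1,0,1/c)$ is feasible and has $\ell_1$ norm $3-\alpha/8$. So the relative loss of order $\theta$ in Theorem 3.1 does occur.
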